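# Rhythm Control Changes the Melody: The Output Law of Argmax Guidance in Piano Roll Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-Grained Guidance enforces an onset in a piano roll by raising the most likely pitch of each intermediate prediction to the level $\tau=1/2$. We ask whether this rhythm control leaves the pitches alone when the denoiser is exact and every training piece already has the requested rhythm. It does not, and we identify what it samples. We consider melodies of fixed length over a growing pitch range, with probabilities within a constant factor of uniform, and the continuous-time DDIM sampler with noise parameter $0<\eta\le1$. For $1/2\le\tau\le1$, put $\beta=\tau(1+\eta^{-2})$. If $\beta>1$, the notes become independent, and each follows its marginal raised to the power $\beta$. The remaining case, level $1/2$ with DDPM, is critical. There each note is drawn conditionally on a random subset of the others, selected by a Brownian interval order that does not depend on the data. Both limits hold in total variation.

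## 1. Introduction

Diffusion models can be controlled without retraining by editing the predicted clean sample at each denoising step. Zhu et al. (2025) develop this approach for symbolic music under the name Fine-Grained Guidance (FGG). They make two kinds of edit. (1) Harmonic control lowers out-of-key entries to $1/2$. (2) Rhythm control, described in their Appendix B.3, raises the most likely pitch to $1/2$ wherever an onset is required.

The first edit is a convex projection. If the data satisfy its constraint, so does the exact denoiser, and the edit does nothing. The second edit is not convex. A denoiser can be certain that a note sounds while giving every individual pitch a small probability. Rhythm control then acts even on a perfect model of data that obey the rule. What melodies does it produce?

We obtain the following answers.

- **Temperature.** Rhythm control acts as sampling at inverse temperature $\beta=\tau(1+\eta^{-2})$. The DDIM parameter $\eta$, which does not affect the output of the exact uncontrolled sampler, now sets the temperature.
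- **Independence.** When $\beta>1$, all dependence between time positions disappears.
- **Criticality.** FGG with DDPM has $\beta=1$ and loses part of the dependence. For two notes it outputs $(1-\rho)P+\rho\,P_1\otimes P_2$, with a universal constant $0<\rho<1$.
- **Consequence.** Rhythm control alone can create unresolved out-of-key notes, at a rate that persists with a perfect denoiser.

### 1.1 Related Work

**Controlled Diffusion Models.** Projection samplers are studied by Christopher et al. (2024) and Rochman-Sharabi and Louppe (2026). Proposition 1 of Zhu et al. (2025) concerns harmonic control, and its argument uses convexity. Aghapour et al. (2026) give information-theoretic guarantees under linear constraints. Porteous et al. (2026) express the bias of diffusion posterior sampling as a Feynman–Kac expectation. We treat a discontinuous, nonconvex edit and obtain its limiting output law explicitly. We know of no earlier determination of this law.

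**Diffusion for Discrete Data.** The clamping trick of Li et al. (2022) rounds each prediction to the nearest token. With one-hot embeddings it is a member of the family studied here. Drozdova et al. (2026) find empirically that continuous samplers with learned denoisers can preserve early discrete mistakes. In masked diffusion, writing several positions in one step is known to lose their dependence (see Webb et al., 2026). Our loss occurs with an exact denoiser and infinitesimal steps.

**Competing Brownian Particles.** The controlled sampler resembles a rank-based diffusion (Pal and Pitman, 2008) in which the leader is pushed. In a different model, Krapivsky et al. (2022) describe the leader as a Brownian motion reflected from a wall formed by the other particles. We prove and use a version of that picture. Exponential tilting at a front appears in Ruzmaikina and Aizenman (2005), and the extreme-value description of denoiser collapse in Biroli et al. (2024).

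## 2. Background: Diffusion Sampling with Rhythm Control

**Data Representation.** A melody is a sequence $x\in[H]^L$. Its piano roll $\mathbf M(x)\in\{0,1\}^{L\times H}$ has $l$-th row $e_{x_l}$. Every melody therefore has one onset at each time position. We assume that the data law is
$$P(x)=H^{-L}f(x),\qquad |\log f|\le R. \tag{1}$$
For example, the pitch classes may follow any fixed positive joint law, with the octaves uniform. We write $P_l$ for the marginal of $x_l$.

**Formulation of the Sampler.** We index time by the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$ and rescale the noisy piano roll $\mathbf X$ to $V=\sqrt{\bar\alpha}\,\mathbf X/(1-\bar\alpha)$. The exact prediction of the clean piano roll is
$$m_{lh}(V)=\frac{\sum_{x:\,x_l=h}f(x)\exp\big(\sum_kV_{kx_k}\big)}{\sum_xf(x)\exp\big(\sum_kV_{kx_k}\big)}.$$
Let $a=a(V)$ be the edited prediction. In continuous time, the DDIM sampler (Song et al., 2021) is
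$$dV=\Big[\frac{1+\eta^2}{2}\,a+\frac{1-\eta^2}{2}\,\frac Vt\Big]dt+\eta\,dB, \tag{2}$$
started from pure noise. The value $\eta=1$ gives DDPM (Ho et al., 2020). Appendix A.1 gives the calculation and the precise meaning of (2) at $t=0$.

The output is the melody $x$ for which $V/t\to\mathbf M(x)$, or a failure symbol if there is none. We denote its law by $Q$. Without editing, $Q=P$ for every $\eta$.

**Rhythm Control.** An *argmax control of level $\tau$* is any measurable edit that satisfies, in each row,
$$a_{lh^*}=\max\{\tau,m_{lh^*}\}\ \text{ for }h^*=\arg\max_hm_{lh},\qquad 0\le a_{lh}\le m_{lh}\ \text{ for }h\ne h^*. \tag{3}$$
The FGG rule requiring at least one onset has $\tau=1/2$ and keeps the other entries. Clamping has $\tau=1$ and sets the other entries to zero.

## 3. Main Results: The Output Law

Fix $L$, $R$, $\tau\in[1/2,1]$ and $\eta\in(0,1]$, and put
$$\beta=\tau\,(1+\eta^{-2})\ \ge1 .$$
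All limits are taken as $H\to\infty$. They are uniform over the laws (1) and the controls (3).

### 3.1 Tempered and Independent Notes

**Proposition 1.** *Suppose $\beta>1$, and let $P_l^{(\beta)}(h)=P_l(h)^\beta/\sum_{h'}P_l(h')^\beta$. Then*
$$\mathrm{TV}\big(Q,\ P_1^{(\beta)}\otimes\cdots\otimes P_L^{(\beta)}\big)\to0 .$$

The proof is in Appendix A. For example, FGG with $\eta=1/2$ samples independent notes at temperature $0.4$. Clamping inside DDPM samples independent notes from the squared marginals. In both cases the denoiser knows the joint law exactly, but only the marginals reach the output.

### 3.2 The Critical Case

The equality $\beta=1$ holds only for $\tau=1/2$ and $\eta=1$. To describe the limit, let $W$ be a standard Brownian motion on $(-\infty,0]$ and define
$$\underline W(v)=\min_{r\le v}\Big(W(r)+\frac{r^2}{16}\Big),\qquad z=\inf\{v:W(v)\ge\underline W(v)\}. \tag{4}$$
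Let $s$ be the point at which the minimum defining $\underline W(z)$ is attained. Almost surely it is unique, and $-\infty<s<z<0$.

Take independent copies $[s_l,z_l]$ for $l\in[L]$, and write $k\prec l$ if $z_k<s_l$.

**Proposition 2.** *Suppose $\tau=1/2$ and $\eta=1$. Then $\mathrm{TV}(Q,Q^*)\to0$, where*
$$Q^*(x)=\mathbb E\prod_{l=1}^LP\big(x_l\,\big|\,(x_k)_{k\prec l}\big).$$

The proof is also in Appendix A. Note $l$ is selected at time $s_l$, but the denoiser becomes confident of it only at time $z_l$. A second note selected between these two times cannot take it into account.

**Informal Mechanism.** Consider DDPM. In one row, $H$ nearly free Brownian particles form a wall at height $\sqrt{2t\log H}$, and the leader receives drift $\tau$. The leader can escape once the speed of the wall has fallen to $\tau$. At that time the density of particles near the wall decays like $e^{-2\tau y}$ in the height $y$. An advantage of $\log P_l(h)$ thus becomes a factor $P_l(h)^{2\tau}$.

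If $\tau>1/2$, all rows select their notes while every posterior is still diffuse. If $\tau=1/2$, selection and posterior concentration happen in the same window, of length $(\log H)^{2/3}$. Formula (4) is the scaling limit of that window.

## 4. Challenges for Rhythm-Controlled Generation

Zhu et al. (2025) attribute unresolved out-of-key notes to statistical error. Rhythm control supplies a separate cause.

**Proposition 3.** *Let $\rho$ be the probability that two independent copies of $[s,z]$ intersect. Then $0<\rho<1$. For $L=2$, $\tau=1/2$ and $\eta=1$,*
$$\mathrm{TV}\big(Q,\ (1-\rho)P+\rho\,P_1\otimes P_2\big)\to0 .$$

Suppose that the first note is out of key with probability $p$, and that the second belongs to a resolving class with probability $q$. Suppose also that the data contain an out-of-key note without its resolution only with probability $\varepsilon$. The sampler produces this error with limiting probability
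$$(1-\rho)\,\varepsilon+\rho\,p\,(1-q).$$
The second term remains however small the fixed $\varepsilon>0$ is.

The bias comes from the way the constraint is extended to fractional predictions. On binary rows, "at least one onset" is equivalent to the convex condition $\sum_ha_{lh}\ge1$. The exact denoiser always meets this condition, so projecting onto it at intermediate steps gives $Q=P$. The argmax rule can then be reserved for the final rounding.

## 5. Limitations and Future Work

The results concern monophonic melodies of fixed length under assumption (1), with exact denoising in continuous time. The large parameter is $\log H$. We claim no numerical accuracy at $H=128$ or for a ten-step sampler, and we report no experiments. We do not treat $\eta=0$, where the formula for $\beta$ diverges. We expect $\mathrm{TV}(Q,P)\to0$ when $\tau(1+\eta^{-2})<1$, but have not proved it.

## 6. Conclusion

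A rhythm constraint that every training piece satisfies can still change the generated pitches. Argmax control tempers each note and removes the dependence between notes. The FGG level with DDPM is the boundary case, where a universal random order decides which dependences survive.

## A. Proofs and Calculations

We introduce an auxiliary system in which only the leader is pushed, and locate that leader (A.3). We show that this system is close to the sampler in total variation (A.4). We then find the law of the winning pitches by exchanging the labels of two particles (A.5).

### A.1 Change of time and notation

In the variable $V$, a DDIM step from $t$ to $t'$ is
$$V'=t'a+\sqrt{t'}\Big(\sqrt{1-\varsigma^2}\,\frac{V-ta}{\sqrt t}+\varsigma\,\xi\Big),\qquad \varsigma^2=\eta^2(1-t/t'),$$
with $\xi$ standard Gaussian. Expanding in $t'-t$ gives the coefficients of (2). Put
$$n=\log H,\quad N=\sqrt{2n},\quad\gamma=\frac{1+\eta^{-2}}2,\quad u_*=\frac{2n}{\beta^2},\quad\lambda(u)=(u/u_*)^{\gamma-1}.$$
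The substitution $t=\lambda^2u$, $V=\lambda Y$ turns (2) into
$$dY=\gamma\lambda\,a(\lambda Y)\,du+dB,\qquad Y(0)=0, \tag{5}$$
with a new standard Brownian motion $B$. We take (5) as the definition of the sampler. Its drift is bounded on bounded time intervals, so Girsanov's theorem gives a unique weak solution. The output is read from $\lim Y/(\lambda u)$.

Let $\mu_l=\operatorname{softmax}(\lambda Y_l)$. Then
$$m_{lh}\propto\mu_{lh}\,g_{lh},\qquad g_{lh}=\sum_{x:\,x_l=h}f(x)\prod_{k\ne l}\mu_{kx_k}\in[e^{-R},e^R]. \tag{6}$$

Set
$$A(u)=\tau u\lambda(u),\qquad b=\log^2n,\qquad w=\sqrt n,\qquad u_1=u_*/4,$$
so that $A'=\tau\gamma\lambda=\beta\lambda/2$. Let $u_0$ correspond to $t=1/\log n$. For $u\ge u_0$,
$$u\ge1/\log n,\qquad 1/\lambda(u)\le\sqrt{\log n}\,\min\{\sqrt u,\ N^{1-\eta^2}\}.$$
If $\beta=1$, let $T=2n-n^{3/5}$. If $\beta>1$, let $T=(1+\delta)u_*$, where $\delta>0$ is a sufficiently small constant depending on $\tau$ and $\eta$. In both cases $T\le2n$, and on $[0,T]$ we have $\sqrt t<N$ and $(N-\sqrt t)^2\ge n^{1/5}/8$.

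Constants $c,C>0$ depend only on fixed parameters. "W.h.p." means with probability tending to one, uniformly over (1) and (3).

### A.2 Free particles

Call a path $\xi$ *regular* if $|\xi(s')-\xi(s)|\le Cb(1+\sqrt{s'-s})$ for all $0\le s\le s'\le T$.

**Lemma 1.** *Let $B_1,\dots,B_H$ be independent Brownian motions, and fix $K$. The following hold w.h.p.*

*(a) On $[u_0,T]$ we have $\max_iB_i(u)\ge N\sqrt u-b$. For all $i$, all $s\in[u_0,T]$ and all $u\ge0$,*
$$B_i(u)\le N\sqrt s+\frac N{2\sqrt s}(u-s)+b .$$

*(b) At most $\exp(N\log^3n)$ indices satisfy $B_i(u)\ge N\sqrt u-K(b+1/\lambda(u))$ for some $u\in[u_0,T]$. At most $e^{Cb}$ do so for some $u\in[u_1,T]$.*

*(c) All but $o(H)$ of the paths are regular. Whenever $u\in[u_1,T]$ and $|B_i(u)-N\sqrt u|\le Kb$, the path $s\mapsto B_i(s)-(N/\sqrt u)(s\wedge u)$ is regular.*

*(d) For every $\psi$ in a prescribed family of at most $e^{Kn}$ functions $[H]\to[0,K]$, and all $u\in[u_0,T]$,*
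$$\sum_i\psi(i)\,e^{\lambda B_i(u)-n-t/2}=\frac1H\sum_i\psi(i)+O(n^{-10}).$$

*Proof.* Use a grid of mesh $n^{-30}$ on $[0,T]$. W.h.p. every path is bounded by $Cn$ and oscillates by at most $n^{-14}$ on every cell. It therefore suffices to treat grid times. For the second part of (a), note also that the tangent to $N\sqrt u$ at any $s$ lies above the minimum of the tangents at the two neighboring grid points, minus one.

(a) At a grid time, $H\,\mathbb P(B_i(u)\ge N\sqrt u-b/2)\ge ce^{b/2}/N$. The probability that no path reaches this level is at most $\exp(-ce^{b/2}/N)$. A Brownian motion ever crosses the line $y+\kappa u$ with probability $e^{-2y\kappa}$. For a tangent raised by $b/2$, this is at most $e^{-n-b/2}$. Union bounds finish the proof.

(b) Use $H\,\mathbb P(B_i(u)\ge N\sqrt u-y)\le e^{Ny/\sqrt u}$, sum over the grid, and apply Markov's inequality.

(c) Each path is regular with probability $1-o(1)$, which gives the first claim. For grid times $s\le s'$ and $u$, the variable
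$$B_i(s')-B_i(s)-\frac{s'\wedge u-s\wedge u}{u}B_i(u)$$
is centered Gaussian, has variance at most $s'-s$, and is independent of $B_i(u)$. Count the quadruples $(i,s,s',u)$ for which $u\ge u_1$, $B_i(u)\ge N\sqrt u-Kb-1$, and this variable exceeds $b\sqrt{s'-s}$ in absolute value. Their expected number is at most $n^Ce^{Cb-b^2/2}\to0$.

(d) By (a), we may truncate each weight $e^{\lambda B_i-n-t/2}$ to the event $B_i(u)\le N\sqrt u+b$. The truncated weights are independent and bounded by
$$\exp\big(-(N-\sqrt t)^2/2+Cb\big)\le e^{-n^{1/6}}.$$
Their mean is $H^{-1}\Phi(N-\sqrt t+b/\sqrt u)=H^{-1}(1-O(e^{-n^{1/6}}))$, where $\Phi$ is the normal distribution function. By Bernstein's inequality, a deviation of $n^{-10}$ has probability at most $2\exp(-cn^{-20}e^{n^{1/6}})$. This allows a union bound over the family and the grid. ∎

### A.3 The auxiliary system and its leader

Let $\pi_1,\dots,\pi_L$ be independent uniform permutations of $[H]$, independent of the noise. Particle $i$ of row $l$ represents pitch $\pi_l(i)$, and we now index $Y$, $B$, $\mu$ and $m$ by particles. This does not change the output law of (5).

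In the auxiliary system, row $l$ is *open* until a time $\zeta_l$. An open row has scores, top score and leader
$$S_{li}(u)=Y_{li}(u)+\varphi_l(u,\pi_l(i)),\qquad U_l=\max_iS_{li},\qquad\iota_l=\arg\max_iS_{li},$$
with offsets $\varphi_l$ defined below. It evolves by
$$dY_{li}=\mathbf 1\{u\ge u_0,\ \iota_l=i\}\,dA+dB_{li}.$$
After closing, the row follows the true drift in (5).

If $\beta>1$, set $\zeta_l=T$. If $\beta=1$, set
$$\zeta_l=T\wedge\inf\{u\ge u_1:\ U_l(u)\ge n+u/2-n^{1/10}\}.$$
The *winner* is $i_l=\iota_l(\zeta_l)$, and its pitch is $\hat x_l=\pi_l(i_l)$. For a set $J$ of closed rows, put
$$f_{l|J}(h)=H\,P(x_l=h\mid x_k=\hat x_k,\ k\in J)\in[e^{-2R},e^{2R}].$$
Until a row closes, $\varphi_l(u,h)=\lambda(u)^{-1}\log f_{l|\emptyset}(h)$. If $\beta=1$, then whenever a row $k$ joins the closed set $J$, we add
$$\big(\log f_{l|J\cup\{k\}}-\log f_{l|J}\big)\min\{1,(u-\zeta_k)/w\},\qquad u\ge\zeta_k,$$
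to the offset of each open row $l$. Simultaneous closings are ordered by index. We call $[\zeta_k,\zeta_k+w]$ a *window*. In all cases
$$|\varphi_l(s,h)|+\int_s^{\zeta_l}\max_{h'}|\partial_u\varphi_l(u,h')|\,du\le C/\lambda(s).$$

Define $W_l=\int dB_{l\iota_l}$, taking $\iota_l=1$ before $u_0$ and $\iota_l=i_l$ after $\zeta_l$. By Lévy's characterization, the $W_l$ are independent Brownian motions in the full filtration.

Fix a row and drop its index. Let $\sigma_i$ be the first time in $[u_0,\zeta]$ at which $S_i=U$. Call $i$ *early* if $\sigma_i<u_1$, *late* if $\sigma_i\in[u_1,\zeta]$, and *free* if there is no such time. We have $Y_j\ge B_j$ for all $j$, and $Y_i(\sigma_i)=B_i(\sigma_i)$. Lemma 1(a) therefore gives
$$|B_i(\sigma_i)-N\sqrt{\sigma_i}|\le b+C/\lambda(\sigma_i). \tag{7}$$
By Lemma 1(b), w.h.p. there are at most $\exp(N\log^3n)=e^{o(n)}$ early particles and $e^{Cb}$ late ones.

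Put
$$F_0(u)=N\sqrt u-A(u),\qquad F=F_0-W,\qquad F^*(u)=\max_{u_1\le s\le u}F(s).$$
The function $F_0/n$ is a fixed strictly concave function of $u/n$, with its maximum at $u=u_*$.

**Lemma 2.** *The following hold w.h.p. for all $u\in[u_0,\zeta]$.*

*(a) $U(u)=A(u)+F_0(u\wedge u_*)+o(n)$. If $\beta>1$, the winner $i$ has $\sigma_i=u_*+o(n)$.*

*(b) Suppose $u\ge u_*/2$. Every early particle has score at most $N\sqrt u-cn$. The leader $i$ is late, and*
$$U(u)=A(u)+W(u)+F^*(u)+O(b),\qquad F(\sigma_i)\ge F^*(u)-Cb .$$
*Every other particle has score at most $N\sqrt u+Cb$.*

*Proof.* Ties occupy zero time. By the Itô–Tanaka formula, $U-\int dS_\iota$ is nondecreasing. With the lower bound in Lemma 1(a), this gives
$$U(u)-A(u)-W(u)\ge F(s)-b-C/\lambda(s)\qquad(u_0\le s\le u). \tag{8}$$

For $u\ge\sigma_i$, define
$$\theta_i(u)=\int_{\sigma_i}^u\mathbf 1\{\iota\ne i\}\,dA,\qquad D_i(u)=\int_{\sigma_i}^u\mathbf 1\{\iota\ne i\}\,(dB_i-dW).$$
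By (7),
$$S_i(u)-A(u)-W(u)=F(\sigma_i)-\theta_i(u)+D_i(u)+O(b+1/\lambda(\sigma_i)).$$
Since $\langle D_i\rangle\le4\theta_i/\lambda(\sigma_i)$, the exponential martingale inequality gives
$$\mathbb P\Big(\sup_u(D_i-\theta_i/2)\ge y\ \Big|\ \mathcal F_{\sigma_i}\Big)\le e^{-\lambda(\sigma_i)y/4}.$$
List the early particles, and separately the late ones, in the order in which they first lead. Take a union bound over each list. W.h.p.,
$$S_i(u)-A(u)-W(u)\le F(\sigma_i)-\theta_i(u)/2+e_i. \tag{9}$$
Here $e_i=Cb$ for late particles, and $e_i=N^{2-\eta^2}\log^4n=o(n)$ for early ones.

W.h.p. $F=F_0+o(n)$ on $[0,T]$. Comparing (8) with (9) for the leader proves (a).

For an early particle and $u\ge u_*/2$, (9) gives
$$S_i(u)\le N\sqrt u-\big(F_0(u)-F_0(u_1)\big)+o(n)\le N\sqrt u-cn,$$
because $\delta$ is small. The leader $i$ is therefore late. Comparing (8) with (9) again gives the two displayed claims of (b), and also $\theta_i(u)\le Cb$.

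Free particles obey the last claim by Lemma 1(a). Let $j\ne i$ be late, and put $\sigma=\max\{\sigma_i,\sigma_j\}$. By (7), $U(\sigma)=N\sqrt\sigma+O(b)$, so (8) gives $F(\sigma_j)\le F(\sigma)+Cb$. The two particles cannot lead at once, so $\theta_i(u)+\theta_j(u)\ge A(u)-A(\sigma)$. Now (9) yields
$$S_j(u)\le N\sqrt\sigma+\tfrac12\big(A(u)-A(\sigma)\big)+W(u)-W(\sigma)+Cb .$$
On $[u_1,T]$, the slope of $N\sqrt u$ exceeds $A'/2$ by at least $1/5$. W.h.p. $W(u)-W(\sigma)\le(u-\sigma)/5+b$ for all $\sigma\le u\le T$. Hence $S_j(u)\le N\sqrt u+Cb$. ∎

When $\beta=1$, write $u=2n+n^{2/3}v$ and $\widetilde W_l(v)=n^{-1/3}(W_l(u)-W_l(2n))$. Extend these paths independently to Brownian motions on $(-\infty,0]$. Let $[s_l,z_l]$ be the interval that (4) assigns to $\widetilde W_l$.

**Lemma 3.** *Let $\beta=1$. In the variable $v$, the pair $(\sigma_{i_l},\zeta_l)$ differs from $(s_l,z_l)$ by $o(1)$ in probability. Moreover, w.h.p.:*

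- *$n^{0.66}\le2n-\zeta_l\le n^{0.67}$;*
- *for $k\ne l$, the time $\zeta_k$ is more than $w$ away from both $\zeta_l$ and $\sigma_{i_l}$;*
- *during every window, each open row has $U_l(u)\ge N\sqrt u+n^{0.3}$.*

*Proof.* We first record almost sure properties of (4). Since $W(r)=o(|r|)$, we have $W-\underline W\to-\infty$ at $-\infty$. At each fixed $v\le0$ we have $W(v)+v^2/16>\underline W(v)$. Taking $v=0$ shows that $-\infty<z<0$.

At $z$ we have $W(z)+z^2/16>W(z)=\underline W(z)$. Thus $s<z$, and $\underline W$ is constant near $z$. It follows that, for some rational $q$, the point $z$ is the first time after $q$ at which $W$ hits the level $\underline W(q)>W(q)$. By the Markov property, $z$ has no atoms and $W-\underline W$ takes positive values immediately after $z$. The point $s$ is unique because Brownian motion with parabolic drift has a unique minimizer on each $(-\infty,q]$.

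Now put $\Delta_n(v)=n^{-1/3}(N-\sqrt u)^2/2$. Then $\Delta_n\ge v^2/16$, and $\Delta_n\to v^2/16$ locally uniformly. Let $\underline W_n$ be the running minimum of $\widetilde W+\Delta_n$, started at $u=u_1$. Since $F(u)=n-(N-\sqrt u)^2/2-W(u)$, Lemma 2(b) gives
$$\frac{U-N\sqrt u}{n^{1/3}}=\widetilde W+\Delta_n-\underline W_n+o(1),\qquad\frac{U-n-u/2}{n^{1/3}}=\widetilde W-\underline W_n+o(1). \tag{10}$$
By Lemma 2(a), the row does not close before $u_*/2$. The second formula in (10), the bound $\Delta_n\ge v^2/16$ and the crossing property show that the rescaled $\zeta$ is $z+o(1)$. By Lemma 2(b), the winner's rescaled $\sigma$ minimizes $\widetilde W+\Delta_n$ up to that time, within $o(1)$. It is therefore $s+o(1)$.

For $k\ne l$, independence gives almost surely $z_k\ne z_l$, and $\widetilde W_l(v)+v^2/16$ is strictly above its running minimum at $v=z_k$. In particular $z_k\ne s_l$. The three listed claims follow from these facts, from (10), and from $w=o(n^{2/3})$. ∎

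### A.4 Comparison with the sampler

**Lemma 4.** *W.h.p., in each row and for all $u\in[u_0,\zeta]$, every weight $e^{\lambda Y_i-n-t/2}$ is at most $n^{-10}$, and Lemma 1(d) holds with $Y$ in place of $B$.*

*Proof.* Free particles have $Y_i=B_i$ and weight at most $e^{-n^{1/6}}$. Since $B_i\le Y_i$, it suffices to bound the total weight of the early and late particles by $n^{-10}$.

Suppose that $\beta>1$ or $u\le u_*/2$. Then $(N-\sqrt t)^2/2\ge c_0n$, with $c_0>0$ independent of small $\delta$. By Lemma 2(a), $\lambda Y_i\le N\sqrt t+c_0n/2$ when $\delta$ is small. Each of the $e^{o(n)}$ weights is thus at most $e^{-c_0n/2}$.

In the remaining case, early particles have weight at most $e^{-cn}$ by Lemma 2(b). Each of the $e^{Cb}$ late particles has weight at most $Ce^{-n^{1/10}}$, because the row has not closed earlier. ∎

**Lemma 5.** *W.h.p. the auxiliary system outputs $\hat x$. If $\beta=1$, then also $\mu_{li_l}(u)\ge1-n^{-10}$ for all $u\ge\zeta_l+w$.*

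*Proof.* Fix a row with winner $i$. For $u\ge\zeta$, put
$$\hat Y_j(u)=Y_j(\zeta)+B_j(u)-B_j(\zeta),\qquad\Gamma(u)=N\sqrt\zeta+\kappa(u-\zeta),\qquad\kappa=\frac N{2\sqrt\zeta}\ge\frac12 .$$
W.h.p.,
$$\hat Y_j(u)\le\Gamma(u)+Cb\qquad\text{for all }j\ne i\text{ and }u\ge\zeta. \tag{11}$$
For free particles this is Lemma 1(a). By Lemma 2(b), the other late particles start at most $Cb$ above $\Gamma$, and the early ones start $cn$ below it. A particle ever gains $y$ on $\Gamma$ with probability at most $e^{-y}$, so (11) follows by a union bound.

By (6), whatever the other rows do, $i$ maximizes $m$ as long as $\lambda(Y_i-Y_j)>2R$ for all $j\ne i$. During that time
$$Y_i(u)\ge\hat Y_i(u)+A(u)-A(\zeta),\qquad a_j\le m_j\le e^{2R-\lambda(Y_i-Y_j)}. \tag{12}$$

*Case $\beta>1$.* Lemma 2(a) gives $Y_i(T)\ge\Gamma(T)+cn$. Also $A'\ge\kappa+c$ after $T$. Hence w.h.p. the lower bound in (12) exceeds $\Gamma(u)+c'u$ for all $u\ge T$.

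Stop when the lead of $i$ falls to $2R+1$ or some $Y_j-\hat Y_j$ with $j\ne i$ reaches $1$. Until then, the lead is at least $c'u/2$ by (11), and
$$Y_j-\hat Y_j\le C\int_T^\infty\lambda e^{-c'u/2}\,du=o(1).$$
So the stopping time is infinite, and $a\to e_i$.

*Case $\beta=1$.* Lemma 3 gives $Y_i(\zeta)\ge\Gamma(\zeta)+n^{0.31}$ and $(\kappa-\frac12)w\le n^{0.2}$. W.h.p. the increment $B_i(u)-B_i(\zeta)$ stays above $-n^{0.26}$ on $[\zeta,\zeta+w]$ and reaches $4n^{1/10}$ there. The same stopping argument shows that (12) holds throughout the window, with $Y_j\le\hat Y_j+1$ for $j\ne i$. There is therefore a stopping time $u'\le\zeta+w$ with
$$Y_i(u')\ge n+u'/2+2n^{1/10}.$$

The martingale $\sum_{j\ne i}e^{\hat Y_j(u)-n-u/2}$ starts below $2$ by Lemma 4, so w.h.p. it stays below $n$. After $u'$, consider the conditions
$$Y_i(u)\ge n+\frac u2+n^{1/10}+\frac{u-u'}{10},\qquad Y_j\le\hat Y_j+2\quad(j\ne i).$$
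While they hold, both $1-\mu_i$ and $1-m_i$ are at most $Cn\exp(-n^{1/10}-(u-u')/10)$. The drift of $i$ is then at least $0.9$, and the other drifts have total integral $o(1)$. W.h.p.
$$B_i(u)-B_i(u')\ge-\tfrac12n^{1/10}-\tfrac1{10}(u-u')\qquad\text{for all }u\ge u',$$
and on this event the conditions never fail. This proves the bound on $\mu_i$ and gives $a\to e_i$.

In both cases $\int_0^u\gamma\lambda=\lambda u$, so $Y/(\lambda u)\to e_i$. ∎

**Lemma 6.** *The joint laws of the permutations and paths in the auxiliary system and in (5) are at total variation distance $o(1)$.*

*Proof.* It suffices to show that, in the auxiliary system, the integrated squared difference of the two drifts tends to zero in probability. Indeed, switch to the true drift when this integral reaches $\varepsilon$. The switched system agrees w.h.p. with the auxiliary one. By Girsanov's theorem, its relative entropy with respect to (5) is at most $\varepsilon/2$, and Pinsker's inequality applies.

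Closed rows contribute nothing. The interval $[0,u_0]$ contributes $O(1/\log n)$. For an open row after $u_0$, the integrand is at most
$$C\big(\max_im_{li}+\mathbf 1\{\iota_l\ne\arg\max_im_{li}\}\big).$$
The first term is $O(n^{-10})$ by Lemma 4 and (6). Within windows, the indicator vanishes by Lemmas 2(b) and 3.

Outside windows, let $J$ be the closed set. In (6), replace the measures $\mu_k$ one at a time. For a closed row use the point mass at $\hat x_k$, by Lemma 5. For an open row use the uniform law, by Lemma 4 applied conditionally on the permutations. The test functions are the constant $1$ and the $H^{L-1}$ sections of $f$ in that coordinate. This gives
$$\log g_{lh}=\log f_{l|J}(h)+\text{const}+O(n^{-10}).$$
The indicator can therefore be nonzero only when the top two scores are within $n^{-8}$.

To bound the time spent in that state, apply Itô's formula to $\Psi=n^{-8}\log\sum_ie^{n^8S_i}$. With $p=\operatorname{softmax}(n^8S)$,
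$$d\Psi=\sum_ip_i\,dS_i+\tfrac12n^8(1-\|p\|^2)\,du .$$
When the top two scores are within $n^{-8}$, we have $1-\|p\|^2\ge1/4$. The first term has expected integral at least $-Cn$, and $\mathbb E[\Psi(\zeta)-\Psi(u_0)]\le Cn$. The expected time in question is thus $O(n^{-7})$. ∎

### A.5 The pitch of the winner

Let $\tilde\varphi_l=\varphi_l$ for $u\ge u_1$, and $\tilde\varphi_l(u,\cdot)=(u/u_1)\varphi_l(u_1,\cdot)$ for $u\le u_1$. Put
$$Z_{li}(u)=Y_{li}(u)+\tilde\varphi_l(u,\pi_l(i)).$$
These paths start at zero and equal the scores after $u_1$. They determine the closing times and the winning particles.

Let $\mathcal O_l$ be generated by the stopped paths $Z_k(\cdot\wedge\zeta_k\wedge\zeta_l)$ for all $k$, and by the permutations $\pi_k$ for $k\ne l$. Put $J_l=\{k:\zeta_k<\sigma_{i_l}\}$, and let $q_l$ be the probability law proportional to $f_{l|J_l}^{\,\beta}$.

**Lemma 7.** *The total variation distance between $q_l$ and the conditional law of $\hat x_l$ given $\mathcal O_l$ tends to zero in probability.*

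*Proof.* Given the permutations, the stopped paths form an autonomous system. Its law has a Girsanov density with respect to Brownian paths stopped by the same rules. Before $\zeta_l$, the permutation $\pi_l$ does not enter the drift of any other open row. Hence only the factor belonging to row $l$ depends on $\pi_l$. We drop the index $l$.

Choose $C_1$ with $|\varphi-\tilde\varphi|\le C_1/(2\lambda)$. Call particle $j$ *low* if $Z_j<\max_{j'}Z_{j'}-C_1/\lambda$ throughout $[u_0,u_1]$. A low particle does not lead before $u_1$ under any assignment of pitches. After $u_1$, the leader is determined by $Z$. Thus, with $Z$ fixed, exchanging the pitches of two low particles leaves the whole process $\iota$ unchanged.

If a low particle $j$ has pitch $h$, its Girsanov factor is proportional to $e^{\Lambda_j(h)}$, where
$$\Lambda_j(h)=\int_0^\zeta\partial_u\tilde\varphi(u,h)\,\big(dZ_j-\mathbf 1\{u\ge u_1,\ \iota=j\}\,dA\big)-\frac12\int_0^\zeta(\partial_u\tilde\varphi(u,h))^2\,du .$$
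Both lowness and $\Lambda_j$ are $\mathcal O$-measurable.

The function $\partial_u\tilde\varphi(\cdot,h)$ is a sum of two parts. The first has supremum and total variation $O(1/n)$. The second consists of at most $L$ boxes of height $O(1/w)$ and length at most $w$. Hence, uniformly in $h$, for every low $j$ and every regular path $\xi$,
$$\Lambda_j(h)=\int_0^\zeta\partial_u\tilde\varphi\,dB_j+O(1/w),\qquad\int_0^\zeta\partial_u\tilde\varphi\,d\xi=O(b/\sqrt w). \tag{13}$$
The second estimate holds pathwise, by integration by parts.

If $B_j(u)\le0.9N\sqrt u$ on $[u_0,u_1]$, then $j$ is not early by (7), and it is low by Lemma 1(a). Regular paths satisfy this bound. So Lemma 1(c) and (13) show that all but $o(H)$ particles are low with $\Lambda_j=o(1)$.

Let $i$ be the winner and $\sigma=\sigma_i$. By Lemmas 2 and 3, $\sigma=(1+o(1))u_*$ and $\sigma$ lies in no window. By (7) and Lemma 1(c), $B_i$ is $(N/\sqrt\sigma)(\cdot\wedge\sigma)$ plus a regular path. Since $u_1=u_*/4$, the winner is low. Using $N/\sqrt{u_*}=\beta$ and $\lambda(u_*)=1$ in (13), we get
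$$\Lambda_i(h)=\frac N{\sqrt\sigma}\,\tilde\varphi(\sigma,h)+o(1)=\beta\log f_{l|J_l}(h)+o(1). \tag{14}$$

For a low winner, $\sigma$ and $q$ can be read from $\mathcal O$. There are therefore $\varepsilon=o(1)$ and an $\mathcal O$-measurable event of high probability on which two things hold. First, the winner is low and the error in (14) is at most $\varepsilon$. Second, the set $G$ of low particles $j\ne i$ with $\max_h|\Lambda_j(h)|\le\varepsilon$ has at least $(1-\varepsilon)H$ elements.

On this event, let $\nu$ be the conditional law of $\pi$. Exchanging the pitches $h$ and $h'$ maps $\{\pi(i)=h,\ \pi^{-1}(h')\in G\}$ injectively into $\{\pi(i)=h'\}$. It multiplies the mass of each permutation by at least $e^{-4\varepsilon}q(h')/q(h)$. Thus
$$q(h')\,\nu\big(\pi(i)=h,\ \pi^{-1}(h')\in G\big)\le e^{4\varepsilon}q(h)\,\nu\big(\pi(i)=h'\big).$$
Sum over $h'$ and use $\max q\le C/H$. This gives $(1-C\varepsilon)\,\nu(\pi(i)=h)\le e^{4\varepsilon}q(h)$ for every $h$, so the total variation distance is $O(\varepsilon)$. ∎

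### A.6 Proof of Proposition 1

By Lemmas 5 and 6, $Q$ is within $o(1)$ of the law of $\hat x$. When $\beta>1$, all rows close at $T$. Hence $J_l=\emptyset$, $q_l=P_l^{(\beta)}$, and $\hat x_k$ is $\mathcal O_l$-measurable for every $k\ne l$.

By Lemma 7, the law of $(\hat x_1,\dots,\hat x_l)$ is within $o(1)$ of the product of the law of $(\hat x_1,\dots,\hat x_{l-1})$ with $P_l^{(\beta)}$. Induction on $l$ completes the proof. ∎

### A.7 Proof of Proposition 2

Again it suffices to find the law of $\hat x$. Let $\Omega$ record the order of $z_1,\dots,z_L$ and the relation $\prec$, both computed from the paths $\widetilde W_l$. It takes finitely many values, and its law does not depend on $H$. By Lemma 3, w.h.p. the rows close in this order and $J_l=\{k:k\prec l\}$.

Enlarge $\mathcal O_l$ to $\mathcal O_l^+$ by adding the increments of $W_1,\dots,W_L$ after $\zeta_l$. These increments are independent of $\mathcal F_{\zeta_l}$, which contains the permutations. Lemma 7 therefore also holds with $\mathcal O_l^+$.

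We claim that $\Omega$ agrees w.h.p. with an $\mathcal O_l^+$-measurable variable. For a row $k$ closed by time $\zeta_l$, the winner is w.h.p. late, so both $\sigma_{i_k}$ and $\zeta_k$ can be read from $Z_k$. For a row $k$ still open at $\zeta_l$, and for $u_1\le u\le\zeta_l$,
$$\int_{u_1}^udZ_{k\iota_k}-A(u)+A(u_1)=W_k(u)-W_k(u_1)+O(1).$$
Together with the added increments, this determines $\widetilde W_k$ on $u\ge u_1$ up to a uniform error $o(1)$. As in the proof of Lemma 3, it determines $(s_k,z_k)$ up to $o(1)$. The endpoints compared in $\Omega$ are almost surely distinct, which proves the claim.

Fix a value $\omega$ of $\Omega$, and list the rows as $l_1,\dots,l_L$ in its order. The pitches of rows that close before row $l_j$ can be read from $\mathcal O_{l_j}$. By the claim and Lemma 7, the two quantities
$$\mathbb P\big(\Omega=\omega,\ \hat x_{l_r}=x_{l_r}\text{ for }r\le j\big)$$
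and
$$\mathbb P\big(\Omega=\omega,\ \hat x_{l_r}=x_{l_r}\text{ for }r<j\big)\;P\big(x_{l_j}\,\big|\,(x_k)_{k\prec l_j}\big)$$
differ by $o(1)$ in $\ell^1$ over $(x_{l_1},\dots,x_{l_j})$. Induction on $j$, followed by summation over $\omega$, gives $Q^*$. ∎

### A.8 Proof of Proposition 3

For $L=2$, the product in Proposition 2 equals $P$ if the intervals are disjoint, and $P_1\otimes P_2$ otherwise. It remains to show that $0<\rho<1$.

Since $s<z$ almost surely, some rational number lies in $(s,z)$ with positive probability. Hence $\rho>0$.

Since $s$ is finite, we can choose $v<0$ with $\mathbb P(s>v)>0$. The event $W(v)-W(v-1)\ge(v-1)^2/16$ has positive probability. It implies $W(v)\ge\underline W(v)$, and so $z\le v$. Two independent copies therefore satisfy $z_1\le v<s_2$ with positive probability, and $\rho<1$. ∎
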